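# MONOTONE REGRESSION UNDER SEQUENTIAL DESIGNS: THE MINIMAX RATE WHEN THE UNIFORM LAW OF LARGE NUMBERS FAILS

Claude

*Autonomous unpublished manuscript*

**SUMMARY.** Let $f$ be a $[0,1]$-valued function on the line, either nondecreasing or of total variation at most one, and let each design point depend arbitrarily on the earlier responses. The uniform law of large numbers for martingale differences fails for these classes, and the mle can be inconsistent. For normal responses with known variance, Poisson responses, and binomial responses with at least two trials, we show that the minimax mean squared error at the design points, over all $f$ and all designs, has exact order $n^{-2/5}$. For Bernoulli responses it does not tend to zero. We also consider a threshold in one of two or more covariates, with two known, distinct and equivalent response laws. There, uniformly consistent estimation is possible if the design rule is known, and impossible if it is not.

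*AMS subject classifications.* Primary 62G08, 62L05; secondary 62C20, 60F25.

*Key words and phrases.* Sequential design, monotone regression, uniform laws of large numbers, minimax rate, ignorability.

## 1. Introduction

Consistency of maximum likelihood and least squares estimators is usually derived from a uniform law of large numbers (see, e.g., Hoadley, 1971, and Andrews, 1987). When the experiments are chosen sequentially, the summands are martingale differences. Datta and Hannan (1997) proved a uniform $L_1$ law for such summands under an equicontinuity condition on a totally bounded index set. A case of it gives consistency of the mle in a general sequential design problem (Datta, 1995). Skouras (2000) gives related conditions for least squares. Rakhlin, Sridharan and Tewari (2015) characterized the bounded classes that obey the martingale law uniformly over all processes, and these exclude even the thresholds on the line. This leaves a statistical question. When the uniform law fails, does only the usual proof fail, or the mle, or every estimator?

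The following version of the standard counterexample shows that the mle can fail. Let $Y_t=f(x_t)+\xi_t$ with standard normal errors and $f\equiv 1/2$. Start with the interval $(0,1)$ and always observe at the midpoint of the current interval. Keep the left half if $Y_t\ge 1/2$, and the right half otherwise. After $n$ steps, some nondecreasing indicator $g_n$ equals one exactly at those design points where $\xi_t\geq 0$. Hence

$$n^{-1}\sum_{t=1}^n \xi_t\{g_n(x_t)-f(x_t)\}=(2n)^{-1}\sum_{t=1}^n|\xi_t|\to(2\pi)^{-1/2}\quad\text{a.s.},\qquad\dots(1.1)$$

although for each fixed $g$ the summands are martingale differences. The mle $\hat f$ among nondecreasing $[0,1]$-valued functions fits at least as well as $g_n$. In the Euclidean norm over the design points, this gives $2\|\xi\|\,\|\hat f-f\|\ge\sum|\xi_t|-n/4$. Thus $\liminf n^{-1}\|\hat f-f\|^2>1/14$ a.s. Under fixed designs the same error is of order at most $n^{-2/3}$ (Zhang, 2002; for bounded variation see Mammen and van de Geer, 1997).

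We show that $f$ can nevertheless be estimated under every sequential design, and we find the best rate. If a response provides unbiased estimates of both $f(x_t)$ and $f(x_t)^2$, with bounded moments, the rate $n^{-2/5}$ is attained without knowledge of the design rule. Under a smoothness condition on the response laws, it cannot be improved even with that knowledge. The idea is that a design can imitate a jump of $f$, as it does above, but cannot imitate the extra dispersion that a real jump produces. Bernoulli responses carry no information on dispersion, and for them no estimator is uniformly consistent.

The design rule does not enter the likelihood, and is therefore commonly regarded as ignorable. In Section 4 we show that, already for a threshold in one of two covariates, knowledge of the rule decides whether uniformly consistent estimation is possible.

Several earlier results are related.

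- In linear models, sequential designs cost a logarithmic factor (Lai and Wei, 1982; Lattimore, 2023). Here the cost is a power of $n$.
- Kotłowski, Koolen and Malek (2016) showed that online isotonic *prediction* is impossible when the design points arrive adversarially. Our estimator is computed after the experiment.
- The preprint *Two histograms can match a full adaptive log* (2027) asks what can be recovered when empirical frequencies fail, for the conditional probabilities of a categorical sequence.
- Rigollet and Weed (2019) recover a monotone function from moments of the responses when the pairing of responses with design points is lost. Our use of a second moment is in that spirit.
- Our lower bounds for known rules use the bisection scheme of Horstein (1963); see also Shayevitz and Feder (2011).
- Robins and Ritov (1997) showed that known sampling probabilities can be indispensable for estimating a mean in an infinite-dimensional model. Our example has one real parameter, and the effect is due to feedback.

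## 2. The Setting, Definitions and the Main Result

Let $\mathcal F$ be a class of measurable functions from a Euclidean space into $[0,1]$, and let $\{P_u:0\le u\le1\}$ be a known family of response laws. A *design rule* $\delta$ specifies, for each $t$, the conditional law of $x_t$ given $x_1,Y_1,\dots,x_{t-1},Y_{t-1}$. It may be randomized and may depend on $n$. Let $\mathcal G_t$ be the $\sigma$-algebra generated by these variables and $x_t$. Given $\mathcal G_t$, the response $Y_t$ has law $P_{f(x_t)}$, where $f\in\mathcal F$ is unknown.

An estimator is a measurable function $v=(v_1,\dots,v_n)$ of the data, with values in $[0,1]^n$. Its risk is

$$r_n(v,\delta,f)=E\,n^{-1}\sum_{t=1}^n\{v_t-f(x_t)\}^2 .$$

We consider two minimax risks,

$$\underline R_n(\mathcal F)=\sup_\delta\inf_v\sup_{f\in\mathcal F} r_n(v,\delta,f),\qquad \overline R_n(\mathcal F)=\inf_v\sup_\delta\sup_{f\in\mathcal F} r_n(v,\delta,f).\qquad\dots(2.1)$$

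In the first, the estimator may use the design rule. In the second it may not, so $\underline R_n\le\overline R_n$.

Let $\mathcal V$ be the class of functions $\mathbb R\to[0,1]$ of total variation at most one, and $\mathcal M\subset\mathcal V$ the class of nondecreasing functions $\mathbb R\to[0,1]$. Write $\chi^2(Q,P)=\int (dQ/dP)^2dP-1$. We use two conditions on the response laws.

C1. There are statistics $U$ and $W$ such that $\int U\,dP_u=u$ and $\int W\,dP_u=u^2$ for all $u$, and $\sup_u\int(|U|^p+|W|^p)\,dP_u<\infty$ for every $p\geq1$.

C2. The laws $P_u$, $1/4\le u\le3/4$, are mutually absolutely continuous. For some $K_0<\infty$, $\chi^2(\frac12P_{u-h}+\frac12P_{u+h},P_u)\le K_0h^4$ whenever $u\pm h\in[1/4,3/4]$.

Both are checked in Section 3 for the families named in the summary. Below, $K$ and $c$ denote positive constants that depend at most on the response laws and may change from line to line.

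**THEOREM 2.1.** *(a) Under C1, $\overline R_n(\mathcal V)\le Kn^{-2/5}$ for all $n$.*

*(b) Under C2, $\underline R_n(\mathcal M)\ge cn^{-2/5}$ for all $n$.*

*Thus, under both conditions, the two risks in (2.1) have exact order $n^{-2/5}$, for $\mathcal M$ and for $\mathcal V$.*

PROOF. Put $m=\lceil n^{1/5}\rceil$. For part (a), let $\Delta=1/m$, and let $N=2^L$ be the least power of two with $N\ge n/m$. Then $n\le m^5$, $n/N\le m$ and $N\le2m^4$. Write $U_t=U(Y_t)$ and $W_t=W(Y_t)$.

*Step 1: a predictable system of partitions.* The *atoms at time $j$* are the singletons $\{x_1\},\dots,\{x_j\}$ and the open intervals that make up their complement. A *box* is a set of indices

$$\{t:\ j<t\le e,\ x_t\in I\},$$

where $I$ is an interval, open or not, with endpoints in $\{x_1,\dots,x_j,\pm\infty\}$.

We construct partitions of $\{1,\dots,n\}$ into *cells* of levels $L,L-1,\dots,0$. Each cell is attached to a pair $(j,I)$, where $I$ is an atom at time $j$. Empty cells are discarded.

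The cell of level $L$ attached to $(j,I)$ consists of the first $N$ indices $t>j$ with $x_t\in I$, or of all such indices if there are fewer. We start with $(0,\mathbb R)$. Whenever a cell attached to $(j,I)$ has $N$ elements, the last being $e$, we attach a cell of level $L$ to $(e,I')$ for every atom $I'\subset I$ at time $e$.

A cell $C$ of level $i\ge1$, attached to $(j,I)$, is divided into *children* of level $i-1$. The *first child* consists of the first $2^{i-1}$ elements of $C$, or of all of them if there are fewer, and is attached to $(j,I)$. Let $e$ be its last element. For each atom $I'\subset I$ at time $e$, the remaining $t\in C$ with $x_t\in I'$ form a child attached to $(e,I')$.

By induction, the cells of level $i$ partition $\{1,\dots,n\}$ and have at most $2^i$ elements each. A cell $C$ attached to $(j,I)$ is the box $\{t:j<t\le\max C,\ x_t\in I\}$.

Let $C_{i,s}$ be the cell of level $i$ whose least element is $s$, or the empty set if there is none. The construction never looks ahead, so $\{t\in C_{i,s}\}\in\mathcal G_t$.

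*Step 2: the estimator.* For a set $S$ of indices and $g\in\mathcal V$, put

$$A(S,g)=\sum_{t\in S}\{U_t-g(x_t)\},\qquad B(S,g)=\sum_{t\in S}\{W_t-g(x_t)^2\},$$

and $Z(S,g)=|A(S,g)|+|B(S,g)|$. A *test set* for $g$ is a nonempty intersection of a box with $\{t:g(x_t)>\gamma\}$ or with $\{t:g(x_t)\le\gamma\}$, where $\gamma\in\{0,\Delta,2\Delta,\dots,1\}$. Every nonempty box is a test set. Define

$$D_i(g)=\Big\{\sum_{C\text{ of level }i}Z(C,g)^4\Big\}^{1/4},\qquad D_*(g)=\max_{S\text{ a test set for }g}\frac{A(S,g)^2}{|S|},$$

$$\Psi(g)=m^{3/4}\sum_{i=0}^LD_i(g)+m^2(L+1)D_*(g).\qquad\dots(2.2)$$

Our estimator is the vector of values at the design points of some $\hat g\in\mathcal V$ with

$$\Psi(\hat g)\le\inf_{g\in\mathcal V}\Psi(g)+1.\qquad\dots(2.3)$$

A measurable choice exists. Indeed, $\Psi(g)$ depends only on the vector $(g(x_t))_{t\le n}$. Multiplying by $1-\epsilon$ and then rounding down finely enough approximates this vector from below by rational vectors of members of $\mathcal V$. Close approximations from below have the same test sets, so their values of $\Psi$ converge to $\Psi(g)$. We may therefore take the first suitable rational vector in a fixed enumeration.

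*Step 3: a deterministic inequality.* We show that, for all data and all $f,g\in\mathcal V$,

$$\sum_{t=1}^n\{f(x_t)-g(x_t)\}^2\le K\{m^3+\Psi(f)+\Psi(g)\}.\qquad\dots(2.4)$$

Let $V(x)$ be the sum of the variations of $f$ and $g$ on $(-\infty,x]$. The level sets of $\lfloor mV\rfloor$ are called *bins*. They are intervals, there are at most $M=2m+1$ of them, and on each one both $f$ and $g$ oscillate by at most $\Delta$. When speaking of endpoints, we regard $-\infty$ and $+\infty$ as two further bins.

Suppose that $S$ is a test set for both $f$ and $g$, and that its design points lie in one bin. Separating the mean of $f-g$ from its fluctuation gives

$$\sum_{t\in S}\{f(x_t)-g(x_t)\}^2\le4|S|\Delta^2+2D_*(f)+2D_*(g).\qquad\dots(2.5)$$

Call $t$ a *first visit* if $x_t$ is the first design point in its bin. There are at most $M$ first visits. Call an atom *flat* if it is a singleton or if its two endpoints lie in one bin, and call a cell flat if its atom is flat. A flat cell contains no first visit. The key observation is the following.

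> (∗) If a cell attached to $(j,I)$ contains $q$ first visits, then its design points and the endpoints of $I$ lie in at most $q+2$ bins.

This is clear if $I$ is a singleton. Otherwise, a bin that meets $I$ but contains neither endpoint is a subset of $I$, and so has not been visited by time $j$. If the cell has a point in that bin, it therefore contains the first visit to it. This proves (∗).

Start with the cells of level $L$. Repeatedly replace every cell of positive level that contains a first visit by its children. We end with a partition of $\{1,\dots,n\}$ into cells of three types:

1. cells of level $0$ consisting of a first visit;
2. nonflat cells with no first visit;
3. flat cells.

The cells of type 1 contribute at most $M$ to the left side of (2.4).

There are at most $3M$ cells of type 2 at each level. At level $L$, at most $m$ cells have $N$ elements. The other cells of that level have disjoint atoms, and at most $M+1$ disjoint atoms can be nonflat. At a lower level, (∗) shows that a replaced cell with $q\ge1$ first visits has at most $q+1$ nonflat children besides its first child. Summing $q+2\le3q$ over the replaced cells of one level gives at most $3M$.

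Let $C$ be a cell of type 2 with $k$ elements. We claim that

$$\sum_{t\in C}\{f(x_t)-g(x_t)\}^2\le78k\Delta^2+5Z(C,f)+5Z(C,g)+4D_*(f)+4D_*(g).\qquad\dots(2.6)$$

By (∗), its points lie in at most two bins. If they lie in one, (2.5) applies. Otherwise let $C=C_0\cup C_1$ be the division by bins, and let $s\in\mathbb R^C$ be the indicator of $C_1$ minus its mean. As vectors in $\mathbb R^C$,

$$f=\bar f+\alpha s+e_f,\qquad g=\bar g+\beta s+e_g .$$

Here $\bar f$ and $\bar g$ are the means over $C$, while $\alpha$ and $\beta$ are the differences between the means over $C_1$ and $C_0$. The vectors $e_f,e_g$ are orthogonal to the constants and to $s$, and their entries are at most $\Delta$ in absolute value.

Suppose first that $|\alpha|>3\Delta$ and $|\beta|>3\Delta$. Then the values of $f$ on $C_0$ and on $C_1$ are more than $\Delta$ apart, so some $\gamma\in\{0,\Delta,\dots,1\}$ separates them. The same holds for $g$. Thus $C_0$ and $C_1$ are test sets for both functions, and (2.6) follows from (2.5).

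Suppose instead that $\min(|\alpha|,|\beta|)\le3\Delta$. Then

$$(\alpha-\beta)^2\le\big(\big||\alpha|-|\beta|\big|+6\Delta\big)^2\le2|\alpha^2-\beta^2|+72\Delta^2 .$$

Put $a=\sum_C(f-g)$ and $b=\sum_C(f^2-g^2)$. Orthogonality and $0\le f,g\le1$ give

$$\|f-g\|^2\le|a|+(\alpha-\beta)^2\|s\|^2+4k\Delta^2,\qquad|\alpha^2-\beta^2|\,\|s\|^2\le|b|+2|a|+k\Delta^2 .$$

Since $\|s\|^2\le k$, it follows that $\|f-g\|^2\le5|a|+2|b|+78k\Delta^2$. Finally, $a=A(C,g)-A(C,f)$ and $b=B(C,g)-B(C,f)$. This proves (2.6).

By Hölder's inequality, the sum of $Z(C,f)$ over the type 2 cells of level $i$ is at most $(3M)^{3/4}D_i(f)$, and likewise for $g$. Since $n\Delta^2\le m^3$, the type 2 cells together contribute at most the right side of (2.4).

The flat cells may be numerous, so we merge them. Call a cell a *generator* if it is a nonflat cell of level $L$ with $N$ elements, or the first child of a replaced cell. There are at most $m+ML$ generators. Let $G$ be a generator with atom $I$ and last element $e$. Put $e^+=n$ if $G$ has level $L$, and otherwise let $e^+$ be the last element of its parent.

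For a bin $\Gamma$, let $H$ be the union of the flat atoms at time $e$ that lie in $I\cap\Gamma$. Equivalently, $H$ is the intersection of $I$ with the convex hull of $\{x_1,\dots,x_e\}\cap\bar I\cap\Gamma$. Hence

$$S(G,\Gamma)=\{t:\ e<t\le e^+,\ x_t\in H\}$$

is a box whose points lie in one bin.

These boxes partition the union of the type 3 cells. To see this, note first that atoms inside a flat atom are flat, and that the initial atom $\mathbb R$ is not. So each flat cell of level $L$ descends from a unique last nonflat cell $G$ of level $L$. The boxes $S(G,\Gamma)$ consist exactly of the flat cells that descend from $G$ in this way. Next, a flat child of a replaced cell is not its first child $G$, because replaced cells are nonflat. The boxes $S(G,\Gamma)$ then consist exactly of the flat siblings of $G$.

There are at most $(m+ML)M\le Km^2(L+1)$ such boxes. Applying (2.5) to each nonempty one completes the proof of (2.4).

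*Step 4: the expectation at the true function.* For martingale differences $d_t$ and $p\ge2$, Rosenthal's inequality (Hall and Heyde, 1980, Theorem 2.12) states that

$$E\Big|\sum d_t\Big|^p\le K_p\Big\{E\Big(\sum E(d_t^2\mid\mathcal G_t)\Big)^{p/2}+\sum E|d_t|^p\Big\}.$$

Let $f$ be the true function. Let $S$ be a random set with $|S|\le k$ and $\{t\in S\}\in\mathcal G_t$ for all $t$. By C1,

$$E\,Z(S,f)^p\le K\,k^{p/2-1}E|S|,\qquad p=4,\ 60.\qquad\dots(2.7)$$

Apply this with $p=4$ to the sets $C_{i,s}$, and sum over $s$. We get $ED_i(f)^4\le K2^in$. Therefore

$$m^{3/4}\sum_{i=0}^LED_i(f)\le Km^{3/4}(Nn)^{1/4}\le Km^3 .$$

Every test set for $f$ consists of the first $k$ indices $t>j$ for which $x_t\in I$ and $f(x_t)$ lies on a given side of $\gamma$. It is specified by $j$, $k$, $\gamma$, the side, the indices of the endpoints of $I$, and whether those endpoints are included. There are at most $Kn^5$ specifications, and each defines a set to which (2.7) applies. Taking $p=60$ gives $ED_*(f)^{30}\le Kn^5$. Thus

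$$m^2(L+1)ED_*(f)\le Km^2n^{1/6}\log(2n)\le Km^3 .$$

Hence $E\Psi(f)\le Km^3$ for every design rule. By (2.3) and (2.4), the risk of $\hat g$ is at most $Km^3/n\le Kn^{-2/5}$. This proves (a).

*Step 5: the lower bound.* Let $Q_0$ and $Q_1$ be mutually absolutely continuous laws, and let $\theta$ be uniform on a bounded interval. Suppose that an observation at $x$ has law $Q_1$ if $x>\theta$, and $Q_0$ otherwise. The *bisection rule* takes $x_t$ to be the posterior median of $\theta$ given the earlier responses. The posterior has a positive density, so $x_t$ is a well-defined function of those responses, and $x_t>\theta$ has conditional probability $1/2$. Hence, when $\theta$ is integrated out,

$$\text{the responses are i.i.d. with law }\tfrac12(Q_0+Q_1).\qquad\dots(2.8)$$

Now redefine $\Delta=1/(4m)$ and $N=\lfloor n/m\rfloor$, and put $u_i=1/4+(2i-1)\Delta$ for $1\le i\le m$. Let $\omega_i$ be uniform on $\{0,1\}$ and $\theta_i$ uniform on $(i-1,i)$, all independent. Set

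$$f(x)=u_i+\omega_i\Delta\,(2\cdot1\{x>\theta_i\}-1),\qquad i-1\le x<i,$$

with $f=1/4$ for $x<0$ and $f=3/4$ for $x\ge m$. Then $f\in\mathcal M$.

The design rule takes a block of $N$ observations in each interval $(i-1,i)$. Within block $i$ it uses the bisection rule for $Q_0=P_{u_i-\Delta}$ and $Q_1=P_{u_i+\Delta}$. Any remaining observations are taken at $x=-1$.

The blocks are independent. Given $\omega_i=0$, the responses in block $i$ have law $\mu_0=P_{u_i}^N$. Given $\omega_i=1$, by (2.8), they have law $\mu_1=(\frac12Q_0+\frac12Q_1)^N$. Since $N\Delta^4\le1$, C2 gives $1+\chi^2(\mu_1,\mu_0)\le e^{K_0}$. By a standard inequality (Tsybakov, 2009, Lemmas 2.6 and 2.7),

$$\int\min(d\mu_0,d\mu_1)\ge\frac1{2\{1+\chi^2(\mu_1,\mu_0)\}}\ge\tfrac12e^{-K_0}.$$

For $t$ in block $i$ we have $|v_t-f(x_t)|\ge\big||v_t-u_i|-\omega_i\Delta\big|$. Condition on the observations outside the block, and use $z^2+(z-\Delta)^2\ge\Delta^2/2$. This gives

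$$E\{v_t-f(x_t)\}^2\ge\frac{\Delta^2}4\int\min(d\mu_0,d\mu_1).\qquad\dots(2.9)$$

As $mN\ge n/2$, the Bayes risk under this design rule is at least $c\Delta^2\ge cn^{-2/5}$. This proves (b). □

REMARK 2.1. The proof of (a) uses only the conditional means of $U_t$ and $W_t$, together with bounds on their conditional moments of orders at most 60. The conditional law of the response may otherwise be unknown, and may change with $t$ and with the past.

## 3. A Discussion of the Conditions

We first verify C1 and C2 in three families. In each case $U$ and $W$ have moments of all orders, bounded uniformly in $u$. Write $p_u$ for the density of $P_u$, and put $\kappa_u(a,b)=\int p_{u+a}p_{u+b}/p_u$.

| $P_u$ | $U$ | $W$ | $\kappa_u(a,b)$ |
|---|---|---|---|
| normal $(u,\sigma^2)$, $\sigma$ known | $Y$ | $Y^2-\sigma^2$ | $\exp(ab/\sigma^2)$ |
| Poisson $(u)$ | $Y$ | $Y(Y-1)$ | $\exp(ab/u)$ |
| binomial $(r,u)$, $r\ge2$ | $Y/r$ | $Y(Y-1)/\{r(r-1)\}$ | $[1+ab/\{u(1-u)\}]^r$ |

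The divergence in C2 equals $\frac12\{\kappa_u(h,h)+\kappa_u(h,-h)\}-1$. The terms of order $h^2$ cancel, so C2 holds in all three cases.

Next we note that the statistic $W$ cannot be dropped from C1. For Bernoulli responses, $\frac12P_{1/4}+\frac12P_{3/4}=P_{1/2}$. Run Step 5 with $m=1$ and $N=n$. Then $\mu_0=\mu_1$, and (2.9) gives

$$\underline R_n(\mathcal M)\ge1/64\quad\text{for every }n.\qquad\dots(3.1)$$

The same bound holds for $Y_t=f(x_t)+\xi_t$ when the law of the centered i.i.d. errors is unspecified. Under the bisection rule, a jump from $1/4$ to $3/4$ at a uniform location, with standard normal errors, produces certain data. Data with the same law are produced by $f\equiv1/2$ with errors of law $\frac12N(-\frac14,1)+\frac12N(\frac14,1)$.

Duplicate measurements remove this difficulty. Suppose that each design point yields two conditionally independent responses $Y'$ and $Y''$, with mean $f(x_t)$ and uniformly bounded moments of all orders. By Remark 2.1, the choice $U=Y'$, $W=Y'Y''$ gives the rate $n^{-2/5}$ with no knowledge of the error laws. This holds even though the design may use both responses.

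We do not determine the rate for single normal responses with unknown variance. The criterion (2.2) is not convex, and we make no claim about the cost of minimizing it.

## 4. Statistical Applications

We give two consequences for sequential experiments. The second shows what changes when there is more than one covariate.

4.1. *Dose–response curves.* Suppose that the probability of a response is a nondecreasing function of a continuous dose. Each of $n$ cohorts of $r$ subjects receives a dose chosen from the earlier outcomes, and the curve is to be estimated at the doses administered. If $r=1$, then by (3.1) there is a dosing rule under which no estimator is uniformly consistent. If $r\ge2$ is fixed, Theorem 2.1 gives a single estimator with risk $O(n^{-2/5})$ under all dosing rules. No estimator has a better order in the worst case.

4.2. *Ignorability of the design rule.* In Theorem 2.1, knowledge of the rule does not affect the rate. Now let $f$ take only the values 0 and 1. Let $P_0$ and $P_1$ be known, distinct and mutually absolutely continuous, with total variation distance $\tau>0$. Normal errors and randomly reversed labels are examples.

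For $d\ge2$, let $\mathcal S_d$ be the class of functions $1\{x^{(j)}>a\}$ on $\mathbb R^d$, where $1\le j\le d$ and $a\in\mathbb R$. Let $\mathcal Q$ be the class of indicators of unions of two open upper quadrants in $\mathbb R^2$. Both are Vapnik–Chervonenkis classes, so both can be estimated consistently under fixed designs.

**THEOREM 4.1.** *For such $P_0$ and $P_1$, and all $n,d\ge2$:*

*(a) $\underline R_n(\mathcal S_d)\le K(n^{-1}\log d)^{1/6}$;*

*(b) $\overline R_n(\mathcal S_d)\ge c$;*

*(c) $\underline R_n(\mathcal Q)\ge c$.*

By (a) and (b), every procedure for $\mathcal S_d$ that ignores the design rule fails under some rules, although every rule admits a uniformly consistent estimator. This applies to the mle, and to Bayes estimators whose prior does not depend on the rule. By (c), knowledge of the rule does not suffice for every Vapnik–Chervonenkis class. We do not claim that the exponent in (a) is sharp.

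PROOF. Put $\Lambda=dP_1/dP_0$, $\rho=\Lambda/(1+\Lambda)$ and $\varphi=1\{\Lambda>1\}$. Then $\int\varphi\,d(P_1-P_0)=\tau$. Write $b_t=f(x_t)$ and $Q_p=(1-p)P_0+pP_1$.

(a) We may assume $n\ge\log d$. Fix $\delta$. All laws of the data are equivalent to the law under $f\equiv0$. In the corresponding $L_2$ space, the estimators form a weakly compact convex set. The risk is convex and norm continuous on this set, hence weakly lower semicontinuous.

The minimax theorem of Fan (1953) permits the interchange of infimum and supremum for a function that is convex and lower semicontinuous in a variable ranging over a compact convex set, and concave in the other variable. It therefore suffices to bound the Bayes risk of each finitely supported prior on the pairs $(j,a)$.

Let $J$ be the random value of $j$. Put $p_t=P(b_t=1\mid\mathcal G_t)$ and $p_t^J=P(b_t=1\mid\mathcal G_t,J)$. The mutual information between $J$ and the data is at most $\log d$. The chain rule and Pinsker's inequality give $2\tau^2\sum_tE(p_t^J-p_t)^2\le\log d$. Hence

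$$\sum_{t=1}^nE|p_t^J-p_t|\le\tau^{-1}(n\log d)^{1/2}.\qquad\dots(4.1)$$

Divide time into at most $2n/\ell$ blocks of length at most $\ell=\lceil(n/\log d)^{1/3}\rceil$. Fix $t$ in a block ending at $e$. For $s\ge t$, let $q_{t,s}$ be the conditional probability of $b_t=1$ given $J$ and the data through $Y_s$. Put $q_{t,t-1}=p_t^J$.

Given the past, $x_s$ carries no information about $f$; this is where we use that $\delta$ is fixed. Moreover, given $J$ and the design points, the events $\{b_t=1\}$ and $\{b_s=1\}$ are nested. Bayes' formula therefore gives

$$q_{t,s}=\frac{F(q_{t,s-1},p_s^J)}{F(1,p_s^J)},\qquad F(q,p)=q+\{\Lambda(Y_s)-1\}\min(q,p).\qquad\dots(4.2)$$

Define $q^*_{t,s}$ by the same recursion, with $p_s$ in place of $p_s^J$ and with $q^*_{t,t-1}=p_t$. These quantities lie in $[0,1]$ and do not involve $J$. We use the estimator $v_t=q^*_{t,e}$.

Abbreviate $q=q_{t,s-1}$, $q^*=q^*_{t,s-1}$, $p=p_s^J$ and $p^*=p_s$. Given $\mathcal G_s$ and $J$, the $P_0$-density of $Y_s$ is $F(1,p)$. So the conditional expectation of $|q_{t,s}-q_{t,s}^*|$ is the $P_0$-integral of the absolute value of

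$$\{F(q,p)-F(q^*,p)\}+\{F(q^*,p)-F(q^*,p^*)\}+\{F(1,p^*)-F(1,p)\}\,q^*_{t,s}.$$

The function $F(q,p)$ is nondecreasing in $q$ and has integral $q$. The first term therefore contributes exactly $|q-q^*|$. Each of the other two is at most $|\Lambda-1||p-p^*|$ in absolute value, and contributes at most $2|p-p^*|$. Iterating over the block and using (4.1), we obtain

$$\sum_{t=1}^nE|q_{t,e}-v_t|\le5\ell\,\tau^{-1}(n\log d)^{1/2},\qquad\dots(4.3)$$

where $e$ denotes the end of the block containing $t$.

It remains to bound the error of $q_{t,e}$. Within a block, $\hat H=\tau^{-1}\sum\{\varphi(Y_t)-\int\varphi\,dP_0\}$ estimates $H=\sum b_t$. The difference is a sum of martingale differences, so $E|\hat H-H|\le\sqrt\ell/(2\tau)$.

Given $J$, the possible label vectors of the block are nested. The one whose sum is nearest to $\hat H$ thus has at most $2|\hat H-H|$ wrong entries. Conditional expectation minimizes squared error, so the sum of $E(q_{t,e}-b_t)^2$ over the block is at most $\sqrt\ell/\tau$. Combining this with (4.3), the Bayes risk is at most

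$$4\tau^{-1}\ell^{-1/2}+10\,\tau^{-1}\ell\,(n^{-1}\log d)^{1/2}\le K(n^{-1}\log d)^{1/6}.$$

(b) Let $(Y_t,Z_t,Z_t')$ be i.i.d. triples. Here $Y_t$ has law $Q_{1/2}$ and, given $Y_t$, the variables $Z_t$ and $Z_t'$ are independent Bernoulli with mean $\rho(Y_t)$. Then $Y_t$ has law $P_{Z_t}$ given $Z_t$, and law $P_{Z_t'}$ given $Z_t'$. Put

$$z_t=\sum_{j<t}(1-2Z_j)2^{-j},\qquad z_t'=\sum_{j<t}(1-2Z_j')2^{-j},\qquad x_t=(z_t,z_t',0,\dots,0).$$

For $t\le n$ we have $Z_t=1\{z_t>z_{n+1}\}$ and $Z_t'=1\{z_t'>z_{n+1}'\}$.

Condition on $Z_1,\dots,Z_n$. The data then arise from $f(x)=1\{x^{(1)}>z_{n+1}\}$ under a design rule. In this rule the first coordinates are fixed in advance, and the second coordinate is updated after $Y_t$ by a coin with success probability $\rho(Y_t)$. The symmetric statement holds given $Z_1',\dots,Z_n'$.

So the maximal risk of any $v$, over rules and functions, is at least

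$$\frac1{2n}\sum_{t=1}^nE\{(v_t-Z_t)^2+(v_t-Z_t')^2\}\ge\frac14P(Z_1\ne Z_1')=\frac12\int\rho(1-\rho)\,dQ_{1/2}>0 .$$

(c) Let $r_t\in(0,1)$ be the bisection point for $P_0,P_1$ computed from all earlier responses. Let $s_t\in(0,1)$ be the one computed from the earlier responses whose index has the same parity as $t$. Take $x_t=(r_t,2+s_t)$ for odd $t$, and $x_t=(2+r_t,s_t)$ for even $t$.

Let $\theta,\theta_1,\theta_2$ be independent and uniform on $(0,1)$. We compare two priors.

- Under the first, the quadrants have corners $(\theta,1)$ and $(2+\theta,0)$. Then $b_t=1\{r_t>\theta\}$.
- Under the second, they have corners $(0,2+\theta_1)$ and $(1,\theta_2)$. Then $b_t=1\{s_t>\theta_1\}$ for odd $t$, and $b_t=1\{s_t>\theta_2\}$ for even $t$.

By (2.8), the responses are i.i.d. $Q_{1/2}$ under both priors, so the data have the same law. Write $E_1$ and $E_2$ for the two expectations, and put $\psi=\varphi-\int\varphi\,dQ_{1/2}$.

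Under the second prior, the odd and even experiments are independent. Hence $E_2\,b_t\psi(Y_{t+1})=0$ for $t<n$. Under the first prior, given $Y_1,\dots,Y_t$, the events $\{b_t=1\}$ and $\{b_{t+1}=1\}$ are nested and have probabilities $\rho(Y_t)$ and $1/2$. Since $\int\psi\,dP_1=\tau/2=-\int\psi\,dP_0$,

$$E_1\,b_t\psi(Y_{t+1})=\frac\tau2\int\min(\rho,1-\rho)\,dQ_{1/2}=:\kappa>0 .$$

The expectation of $v_t\psi(Y_{t+1})$ is the same under both priors, and $|\psi|\le1$. Therefore $E_1|v_t-b_t|+E_2|v_t-b_t|\ge\kappa$ for every $t<n$. The average of the two Bayes risks is thus at least $\kappa^2/8$. □
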